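# Matching of Markov Databases Under Independent Repetitions: Exact Capacity Asymptotics from the KPZ Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all rows of a Markov database share one repetition pattern, the pattern can be read from the column histograms, and the matching capacity equals the erasure bound. When each row has its own pattern, the capacity is unknown. This paper determines its exact first-order asymptotics when the surviving signal is weak. Let $\lambda$ be the $\chi^2$-information of the noise, $\gamma$ the Markov correlation parameter and $S$ the number of copies of an entry. As $\lambda\to0$, the capacity in nats is asymptotic to $\frac{\lambda^2}{12}\big(\frac{1+\gamma}{1-\gamma}\big)^2\frac{(\mathbb E S)^4}{\operatorname{Var}S}$. For independent columns, the formula also holds under heavy deletion with arbitrary noise. In particular, i.i.d. inputs over the $q$-ary deletion channel have information rate $(1+o(1))(q-1)^2(1-\delta)^3/12$ as the deletion probability $\delta$ tends to one. The proof shows that the likelihood ratio of a pair of rows converges to the exponential of the solution of the Kardar–Parisi–Zhang (KPZ) equation. The same limit gives the exact error of membership inference from column histograms under column deletions.

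## I. Introduction

Removing names from a dataset does not prevent re-identification. Individuals have been traced in anonymized records [1] and even in published column frequencies [2]. Database matching is an information-theoretic model of such attacks [3], [4]. Its central quantity is the matching capacity, the largest exponential growth rate of the number of rows at which almost all rows can be identified.

Time-indexed data bring a further difficulty, since sampling may skip or repeat entries. Bakirtas and Erkip [5] considered Markov rows subject to a common repetition pattern. They recovered the pattern from the column histograms and proved that the capacity equals the erasure bound, which is its value when the pattern is known. As next steps they named noise and patterns that vary between rows. In [6], they found the capacity for a noisy common pattern when seeds are available. For independent patterns they obtained only upper and lower bounds. This leaves open how much protection a publisher gains by sampling each row separately.

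The question is hard because this capacity is the information rate of a synchronization channel [7]. Exact expansions are known when deletions are rare [8]. A publisher is interested in the opposite regime, where little signal survives, and much less is known there. Jeong and Pernice [9] only recently proved that uniform binary inputs have a positive rate at every deletion probability $\delta<1$. The preprint [10] obtains rates cubic in $1-\delta$ for i.i.d. inputs, including a cubic lower bound in the presence of noise. To our knowledge, the leading constant has not been determined under either heavy deletion or heavy noise.

In this paper, we determine it in both cases. Under heavy noise, the result covers Markov rows with deletions and replications. Under heavy deletion, it covers independent columns with arbitrary noise. A single formula describes both. We also find the limiting law of the likelihood ratio of a pair of rows, and use it to quantify what column histograms reveal about an individual when the columns carry no time stamps.

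Several ingredients come from earlier work. The view of an alignment as a directed polymer appears in [9], [11], and inference of a planted polymer is studied in [12]. Convergence of weakly disordered polymers to the KPZ equation was proved in [13], [14] for independent environments. Our environment is generated by just two sequences, so its entries are dependent. We handle this by matching second moments, as in small subgraph conditioning [15]. Block markers are a classical device for synchronization channels [16], [17]. The constant $1/12$ comes from a theorem of Das and Tsai [18]. What is new here is the KPZ limit for the repetition channel, together with an entropy inequality that transfers the limit from finite blocks to the capacity.

Section II formulates the problem. Section III states the main result and proves achievability. Section IV proves the converse, and Section V concludes. The two supporting lemmas are proved in the Appendix.

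*Notation:* Logarithms are natural and rates are in nats. We write $X^n=(X_1,\dots,X_n)$, use $\Rightarrow$ for convergence in distribution, and set $0^0=1$. The centered Gaussian density of variance $t$ is $\nu_t$.

## II. Problem Formulation

The model follows [5], [6].

**Definition 1 (Unlabeled Markov Database).** The $m_n\times n$ matrix $\mathbf D^{(1)}$ has i.i.d. rows. Each row is a stationary Markov chain on an alphabet $\mathfrak X$ of size $q\ge2$, with transition probabilities
$$P(x,x')=\gamma\,\mathbb 1_{[x=x']}+(1-\gamma)u(x').$$
Here $u$ is a positive distribution and $-\min_x\frac{u(x)}{1-u(x)}<\gamma<1$. Thus $P$ has positive entries and $|\gamma|<1$.

**Definition 2 (Noisy Repetition Channel).** Let $S_1,S_2,\dots$ be i.i.d. with law $p_S$ on $\{0,\dots,s_{\max}\}$, mean $\mu$ and variance $v>0$. Put $\delta=p_S(0)$. On input $X^n$, the channel writes $S_i$ copies of $X_i$ for each $i$ in order. It passes every copy independently through a noise kernel $p_{Y|X}$ with a finite output alphabet. The output is the unmarked string $Y_{[n]}$ of length $K_n=S_1+\dots+S_n$.

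**Definition 3 (Labeled Repeated Database).** The rows of $\mathbf D^{(1)}$ pass independently through this channel. The outputs are shuffled by an independent uniform permutation $\Theta$ to form $\mathbf D^{(2)}$.

**Definition 4 (Matching Capacity).** A growth rate $R=\lim\frac1n\ln m_n$ is *achievable* if some estimate $\hat\Theta(\mathbf D^{(1)},\mathbf D^{(2)})$ satisfies $\Pr(\hat\Theta(J)\ne\Theta(J))\to0$ for a uniformly chosen row $J$. The *matching capacity* $C$ is the supremum of the achievable rates.

**Definition 5 (Signal Strength).** Let $p_Y(y)=\sum_xu(x)p_{Y|X}(y|x)$, and discard outputs of probability zero. Define
$$\varphi(x,y)=\frac{p_{Y|X}(y|x)}{p_Y(y)}-1,\qquad \lambda=\sum_{x,y}u(x)p_Y(y)\varphi(x,y)^2 .$$
We assume $\lambda>0$. Always $\lambda\le q-1$, with equality when there is no noise.

**Definition 6 (Weak-Signal Regimes).** We consider sequences of models with $\mathfrak X$ and $u$ fixed, of either of the following kinds.

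- *Regime A.* The parameters $\gamma$ and $p_S$ are fixed, and the differences between support points of $p_S$ have greatest common divisor one. The noise varies so that $\lambda\to0$ and $\max\varphi^2=O(\lambda)$.
- *Regime B.* We have $\gamma=0$ and $S_i\in\{0,1\}$. The noise, its output alphabet and $\delta$ may vary in any way such that $\lambda(1-\delta)/\delta\to0$.

The last condition of Regime A is automatic if $\min_y p_Y(y)$ stays bounded away from zero. The capacity is computed for each fixed model, and only then is the limit along the sequence taken.

## III. Matching Capacity and Achievability

**Theorem 1 (Weak-Signal Matching Capacity).** *In both regimes,*
$$C=(1+o(1))\,\frac{\lambda^2}{12}\left(\frac{1+\gamma}{1-\gamma}\right)^2\frac{\mu^4}{v}. \tag{1}$$

This behavior differs from that under a common pattern. Replications now matter, and the repetition law enters through its mean and variance. The capacity is also quadratic in $\lambda$, even when nothing is deleted.

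**Corollary 1 (i.i.d. Columns Under Deletions).** *In Regime B,*
$$C=(1+o(1))\frac{\lambda^2(1-\delta)^3}{12\,\delta}.$$
*In particular, without noise, $C=(1+o(1))(q-1)^2(1-\delta)^3/12$ as $\delta\to1$, for every positive $u$.*

For comparison, the erasure bound in this setting is $C_{\rm er}=(1-\delta)I(X;Y)$, where $I(X;Y)$ is the single-letter information of the noise. For fixed $\delta$ and noise as in Regime A, $C_{\rm er}\sim(1-\delta)\lambda/2$, so that
$$C\sim\frac{1-\delta}{3\delta}\,C_{\rm er}^2 .$$
Independent deletions therefore square the capacity, up to an explicit factor.

The first lemma shows that Theorem 1 is equally a statement about channel information rates. Put $I_n=I(X^n;Y_{[n]})$.

**Lemma 1 (Capacity as an Information Rate).** *For each fixed model, $C=\lim_n I_n/n$.*

*Proof.* See Appendix A. ∎

We now describe the limiting object. For $0<t_1<\dots<t_r<1$, let
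$$\psi_r(\mathbf t,\mathbf z)=\frac1{\nu_1(0)}\prod_{l=1}^{r+1}\nu_{t_l-t_{l-1}}(z_l-z_{l-1}),$$
where $(t_0,z_0)=(0,0)$ and $(t_{r+1},z_{r+1})=(1,0)$. Set $\psi_r=0$ for other $\mathbf t$. This is the $r$-point density of the Brownian bridge. For a white noise $\xi$ on $(0,1)\times\mathbb R$, define
$$Z_T=1+\sum_{r\ge1}T^{r/4}\int\psi_r\,d\xi^{\otimes r}.$$
Then $\mathbb EZ_T=1$ and $\mathbb EZ_T^2=1+\sum_rT^{r/2}\|\psi_r\|_2^2<\infty$.

Let $\mathcal Z$ solve the stochastic heat equation $\partial_t\mathcal Z=\frac12\partial_z^2\mathcal Z+\xi\mathcal Z$ with a delta initial condition at the origin. Its logarithm is the solution of the KPZ equation. By the chaos expansion of $\mathcal Z$ and Brownian scaling, $Z_T$ has the law of $\sqrt{2\pi T}\,\mathcal Z(T,0)$ [13]. Das and Tsai [18] proved that, for every real $p>0$,
$$\lim_{T\to\infty}\frac1T\ln\mathbb E\,\mathcal Z(T,0)^p=\frac{p^3-p}{24}. \tag{2}$$
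Put $F(T)=\mathbb E[Z_T\ln Z_T]$. The convex function $p\mapsto\ln\mathbb EZ_T^p$ vanishes at $p=1$ and has derivative $F(T)$ there. Comparing this derivative with the chords on either side of $1$, and using (2), gives
$$\lim_{T\to\infty}F(T)/T=1/12. \tag{3}$$

The relevant block length is
$$\ell=\frac{v}{\alpha^2\lambda^2\mu^4},\qquad\text{where }\alpha=\frac{1+\gamma}{1-\gamma}.$$
Theorem 1 says that $\ell C\to1/12$. Intuitively, two candidate alignments drift like independent random walks and meet on the order of $\sqrt n$ times. The signal thus accumulates as $\lambda\sqrt n$ instead of $\lambda n$.

Let $\mathsf P$ be the law of $(X^n,Y_{[n]})$. Let $\mathsf Q$ keep the joint law of $(X^n,K_n)$ but draw the output symbols i.i.d. from $p_Y$, independently of $X^n$. Define
$$L=\frac{d\mathsf P}{d\mathsf Q},\quad \bar L=\mathbb E_{\mathsf Q}[L\,|\,Y_{[n]}],\quad D_n=\mathbb E_{\mathsf Q}[L\ln L],\quad \bar D_n=\mathbb E_{\mathsf Q}[\bar L\ln\bar L].$$
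Then $I_n=D_n-\bar D_n$.

**Lemma 2 (KPZ Limit of the Likelihood Ratio).** *Every sequence of models in Regime A or B has a subsequence and a constant $\omega\ge0$ with the following property. For every $T>0$, if $n/\ell\to T$, then under $\mathsf Q$,*
$$L\Rightarrow MZ_T,\qquad \bar L\Rightarrow M,$$
*where $M$ is independent of $Z_T$ and $\ln M\sim\mathcal N(-\omega T/2,\,\omega T)$. Moreover,*
$$D_n\to F(T)+\omega T/2,\qquad \bar D_n\to\omega T/2 .$$
*In Regime B, $\bar L=1$ and $\omega=0$, and no subsequence is needed.*

*Proof.* See Appendix B. ∎

The factor $M$ accounts for correlations within the output, and it cancels from the mutual information. Lemma 2 also determines how much the column histograms of [5] reveal about one individual.

**Corollary 2 (Membership Inference from Column Histograms).** *Consider an $m\times n$ database with $\gamma=0$. Each column is deleted independently with a fixed probability $\delta\in(0,1)$. Only the histograms of the remaining columns are published, in order and without time stamps. An attacker holds a row and tests whether it belongs to the database or is an independent draw. If $m\to\infty$ and*
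$$\frac{(q-1)^2(1-\delta)^3}{\delta}\cdot\frac n{m^2}\to T\in(0,\infty),$$
*then the minimum sum of the two error probabilities tends to $\mathbb E\min(Z_T,1)$. This limit tends to $1$ as $T\to0$ and to $0$ as $T\to\infty$.*

*Proof.* Under membership, each histogram $y=(y_x)_{x\in\mathfrak X}$ is the output of a noise kernel that adds $m-1$ independent symbols to the attacker's symbol. For this kernel, $\varphi(x,y)=y_x/(m\,u(x))-1$, so $\lambda=(q-1)/m$. We are in Regime B with $n/\ell\to T$, and the minimum error sum is $\mathbb E_{\mathsf Q}\min(L,1)$. Lemma 2 gives its limit. Finally, $\mathbb EZ_T^2\to1$ as $T\to0$, and $\mathbb EZ_T^{1/2}\to0$ as $T\to\infty$ by (2). ∎

With time stamps, on the order of $m$ columns suffice for this test [19]. Without them, the transition occurs at order $m^2$.

*Proof of achievability in Theorem 1.* By Lemma 1, we must bound $\lim I_n/n$ from below. Revealing block boundaries would cost order $\ln\ell$ nats per block, which overwhelms the information in a block of length $T\ell$. We avoid this loss by comparing two block lengths. Write $h_n=H(Y_{[n]}|X^n)$ and $\bar h_n=H(Y_{[n]})$.

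**1) Conditional entropy.** The pair $(Y_{[a+b]},K_a)$ is equivalent to the separate outputs of the first $a$ and the next $b$ inputs. These outputs are independent given the input. Hence
$$h_a+h_b-h_{a+b}=H(K_a\,|\,X^{a+b},Y_{[a+b]}).$$
The right side is nondecreasing in $b$. Indeed, for $b'>b$,
$$H(K_a|X^{a+b'},Y_{[a+b']})\ge H(K_a|X^{a+b'},Y_{[a+b']},K_{a+b})=H(K_a|X^{a+b},Y_{[a+b]}).$$
Taking $a=b=n$ and $b'=(N-1)n$ gives, for $N\ge2$,
$$h_{Nn}-h_{(N-1)n}\le h_{2n}-h_n. \tag{4}$$

**2) Output entropy.** Split $Nn$ inputs into $N$ blocks of length $n$, with outputs $Y^{(1)},\dots,Y^{(N)}$. Given the input symbol just before a block, the output of that block is independent of all earlier outputs. Thus $H(Y^{(1)},\dots,Y^{(N)})\ge N(\bar h_n-\ln q)$. Forgetting the $N$ lengths costs at most $NH(K_n)$, so
$$\bar h_{Nn}\ge N\big(\bar h_n-\ln q-H(K_n)\big). \tag{5}$$

**3) Combination.** Given the pattern, every output symbol has law $p_Y$. Therefore
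$$h_n=H(K_n)+n\mu H(p_Y)-D_n,\qquad \bar h_n=H(K_n)+n\mu H(p_Y)-\bar D_n.$$
Letting $N\to\infty$ in (4) and (5) yields
$$nC\ge D_{2n}-D_n-\bar D_n-\ln q-\big(H(K_{2n})-H(K_n)\big). \tag{6}$$

**4) The limit.** We have $H(K_{2n})\le\frac12\ln\big(2\pi e(2nv+\frac1{12})\big)$. By fact (F1) in Appendix B, $H(K_n)\ge\frac12\ln(1+nv)-O(1)$. The difference of these entropies is thus bounded by a constant $c_0$ that does not depend on $n$ or on the position along the sequence.

Take a subsequence on which $\ell C$ tends to its lower limit, refine it as in Lemma 2, and put $n=\lfloor T\ell\rfloor$. The terms in $\omega$ cancel in (6), leaving
$$\liminf\ell C\ge\frac{F(2T)-F(T)-\ln q-c_0}{T}.$$
By (3), the right side tends to $1/12$ as $T\to\infty$. ∎

## IV. Converse

*Proof of the converse in Theorem 1.* Let a genie mark the output boundaries of consecutive input blocks of length $n$. The block outputs are independent given the input, so
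$$I_{Nn}\le H(Y^{(1)},\dots,Y^{(N)})-Nh_n\le NI_n.$$
Lemma 1 gives $C\le I_n/n$ for every $n$. Take a subsequence on which $\ell C$ tends to its upper limit, refine it as in Lemma 2, and put $n=\lfloor T\ell\rfloor$. Then $I_n\to F(T)$, and hence
$$\limsup\ell C\le F(T)/T.$$
Letting $T\to\infty$ and using (3) completes the proof. ∎

## V. Conclusion

We have determined the first-order asymptotics of the matching capacity under independent repetitions when the signal is weak. The result gives a publisher an explicit relation between noise, sampling variability, temporal correlation and the database size at which matching fails. It also gives the leading term of the information rate of i.i.d. inputs over the deletion channel as $\delta\to1$.

Two questions remain. We expect (1) to hold under heavy deletion for $\gamma\ne0$ as well, but the second-moment argument below does not cover that case. The proof also gives no rate of convergence in (1).

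## Appendix

### A. Proof of Lemma 1

This is a standard argument in the spirit of [4], [16]. Let $\imath_n=\ln\frac{\mathsf P(Y_{[n]}|X^n)}{\mathsf P(Y_{[n]})}$, and mark the output boundaries of input blocks of length $b$. The marks decrease each of $\ln\mathsf P(Y_{[n]}|X^n)$ and $\ln\mathsf P(Y_{[n]})$ by a nonnegative amount of mean at most $\lceil n/b\rceil\ln(bs_{\max}+1)$.

The marked blocks form a stationary ergodic process on a finite alphabet. By the ergodic and Shannon–McMillan theorems, their information density divided by $n$ converges in $L^1$ to a constant. A final incomplete block contributes $O(1)$ in mean. Letting $b\to\infty$ shows that $\imath_n/n$ converges in $L^1$ to a constant, which must be $\bar I=\lim I_n/n$.

If $R+\epsilon<\bar I$, match each row of $\mathbf D^{(1)}$ to the unique row of $\mathbf D^{(2)}$ whose information density with it exceeds $n(R+\epsilon)$. The true pair passes this test with probability tending to one. Each false pair passes with probability at most $e^{-n(R+\epsilon)}$. So $R$ is achievable.

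Conversely, $I(\Theta;\mathbf D^{(1)},\mathbf D^{(2)})\le I(\Theta,\mathbf D^{(1)};\mathbf D^{(2)})=m_nI_n$. Let $P_e$ be the row error probability. Applying Fano's inequality to each $\Theta(i)$ gives
$$\ln m_n!\le m_n(I_n+\ln2+P_e\ln m_n).$$
Thus $P_e\to0$ implies $R\le\bar I$. ∎

### B. Proof of Lemma 2

The plan is to compute the limiting second moment of $L$, and then to show that polynomials in certain asymptotically Gaussian statistics account for all of it. Below, $c$ denotes a constant that may change from line to line. It may depend on $T$ and on fixed parameters, but not on the position along the sequence.

#### Step 1: Preliminaries

Define
$$\kappa(x,x')=\sum_yp_Y(y)\varphi(x,y)\varphi(x',y),\qquad \Phi(y,y')=\sum_xu(x)\varphi(x,y)\varphi(x,y'),$$
$$\zeta=\sum_{x,x'}u(x)u(x')\kappa(x,x')^2=\sum_{y,y'}p_Y(y)p_Y(y')\Phi(y,y')^2.$$
The functions $\varphi,\kappa,\Phi$ are centered in each argument, under $u$ or $p_Y$ as appropriate. They satisfy $|\varphi|\le c$, $|\kappa|\le c\lambda$ and $\zeta\le\lambda^2$. For centered $f$, we have $\mathbb E[f(X_{i+d})|X_i]=\gamma^{|d|}f(X_i)$ for all $d\in\mathbb Z$. In particular,
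$$\mathbb E\,\kappa(X_i,X_{i+d})=\lambda\gamma^{|d|},\qquad \sum_{d\in\mathbb Z}\gamma^{|d|}=\alpha.$$

Put $\sigma=\sqrt{nv}$. The assumption $n/\ell\to T$ and the bound $v\le s_{\max}\mu$ give, in both regimes,
$$\frac{\alpha\lambda\mu^2n}{\sigma}\to\sqrt T,\qquad \sigma\to\infty,\qquad \frac\sigma{n\mu}\to0,\qquad n\mu\lambda\asymp\frac\sigma\mu\to\infty. \tag{7}$$
Consequently $n$ and $1/\lambda$ are bounded by powers of $n\mu$. We call an error *negligible* if it is smaller than every negative power of $n\mu$. In Regime A, $n\asymp\lambda^{-2}$.

We use three standard facts.

**(F1)** We have $\max_j\Pr(K_i=j)\le c(1+iv)^{-1/2}$, with $c$ independent of $T$. As $iv\to\infty$,
$$\max_j\left|\sqrt{iv}\,\Pr(K_i=j)-\nu_1\!\left(\frac{j-i\mu}{\sqrt{iv}}\right)\right|\to0.$$
This is the lattice local limit theorem [20] in Regime A, and the de Moivre–Laplace estimate, uniform in $\delta$, in Regime B.

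**(F2)** Suppose that centered variables $\eta_i$ have a dependency graph with degrees less than $\Delta$. If $\sum\mathbb E\eta_i^2=O(1)$, $\Delta^4\sum\mathbb E\eta_i^4\to0$ and $\operatorname{Var}\sum\eta_i\to s^2$, then $\sum\eta_i\Rightarrow\mathcal N(0,s^2)$. This follows from the local dependence bound in [21, Sec. 3] and the Cauchy–Schwarz inequality.

**(F3)** Since $P$ is positive, the chain can be generated by i.i.d. random maps, each of which is constant with probability at least $1/c$. In Regime A, put $w=\lceil\ln^2n\rceil$. Outside an event of negligible probability, each $X_i$ is determined by the preceding $w$ maps. For polynomially bounded functions, we may therefore treat the chain as $w$-dependent at negligible cost. In Regime B, the $X_i$ are already independent.

Until the end of Step 6, we condition on $K_n=k$, where $1\le k\le2n\mu$. Put
$$\theta=\frac1{\sigma\Pr(K_n=k)}\ge\frac1c .$$
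Call $k$ *typical* if $(k-n\mu)/\sigma$ stays bounded. In that case $\theta$ is bounded and $k\sim n\mu$. Let $a_j$ be the index of the input that produced output $j$. The *alignment* $a$ is nondecreasing and takes each value at most $s_{\max}$ times. We have
$$L=\mathbb E_a\prod_{j=1}^k\big(1+\varphi(X_{a_j},Y_j)\big).$$

#### Step 2: The alignment converges to a Brownian bridge

For $j_1<\dots<j_r$, let $p_r(\mathbf i,\mathbf j)$ be the conditional probability that $a_{j_l}=i_l$ for all $l$. Set $p_r=0$ for other integer arguments. Assign to $(i,j)\in\mathbb Z^2$ the cell
$$\left(\frac{i-1}n,\frac in\right]\times\left(\frac{j-1-ik/n}\sigma,\frac{j-ik/n}\sigma\right],$$
which has area $1/(n\sigma)$. Let $f_r(\mathbf t,\mathbf z)$ equal $(\sigma/\mu)^rp_r$ on the corresponding products of cells. We claim that
$$\|f_r\|_2^2\le\frac{\theta c^r}{\Gamma((r+1)/2)}, \tag{8}$$
and that, for typical $k$ and fixed $r$,
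$$f_r\to\psi_r\quad\text{in }L^1\text{ and }L^2. \tag{9}$$

Put $i_0=0$, $i_{r+1}=n+1$ and $\Delta_l=i_l-i_{l-1}\ge0$. For each $l$, choose the value of $S_{i_l}$ and the rank of $j_l$ among its copies. These choices have total weight $\mu^r$ if the $i_l$ are distinct. Ties occur only in Regime A, where the weight is at most $(c\mu)^r$. Each choice prescribes the sum of the $S_i$ over each intervening stretch. Hence (F1) gives
$$f_r\le\theta c^r\prod_{l=1}^{r+1}\left(\frac{\Delta_l+1}n\right)^{-1/2}. \tag{10}$$
Also,
$$\int f_r\,d\mathbf z=\mu^{-r}\sum_{\mathbf j}p_r(\mathbf i,\mathbf j)\le c^r, \tag{11}$$
because the sum is at most $s_{\max}^r$ in Regime A and at most $(k/n)^r$ in Regime B.

The number $(\Delta+1)^{-1/2}$ is at most twice the coefficient of $x^\Delta$ in $(1-x)^{-1/2}$. Extracting the coefficient of $x^{n+1}$ in $(1-x)^{-(r+1)/2}$, and using $r\le s_{\max}n$, we get
$$\sum_{\Delta_1+\dots+\Delta_{r+1}=n+1}\ \prod_l(\Delta_l+1)^{-1/2}\le\frac{c^rn^{(r-1)/2}}{\Gamma((r+1)/2)}.$$
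Together with (10) and (11), this proves (8).

Now let $k$ be typical, and put $\bar z=(k-n\mu)/\sigma$. For fixed $\mathbf z$ and $0<t_1<\dots<t_r<1$, the same decomposition and (F1) give
$$f_r=\frac1{\nu_1(\bar z)}\prod_{l=1}^{r+1}\nu_{t_l-t_{l-1}}\big(z_l-z_{l-1}+\bar z(t_l-t_{l-1})\big)+o(1)=\psi_r+o(1).$$
If the times are out of order, $f_r$ eventually vanishes. Moreover, $\int f_r=\binom kr(n\mu)^{-r}\to1/r!=\int\psi_r$. Scheffé's lemma gives convergence in $L^1$.

On the set where all $|t_l-t_{l-1}|\ge\epsilon$, the functions are bounded by (10), so they converge in $L^2$ there. By (10) and (11), $\int f_r^2\,d\mathbf z$ is at most a constant times $\prod_l|t_l-t_{l-1}|^{-1/2}$, which is integrable on $[0,1]^r$. The remaining set therefore contributes arbitrarily little as $\epsilon\to0$. This proves (9).

#### Step 3: The second moment

We show that
$$\mathbb E_{\mathsf Q}L^2\le c\theta,\qquad\text{and}\qquad \mathbb E_{\mathsf Q}L^2\to e^{\omega T}\,\mathbb EZ_T^2\ \text{ for typical }k. \tag{12}$$
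Let $a,b$ be independent alignments and put $\kappa_j=\kappa(X_{a_j},X_{b_j})$. Averaging over the output symbols gives
$$\mathbb E_{\mathsf Q}L^2=\mathbb E_{a,b}\,\mathbb E_X\prod_j(1+\kappa_j).$$
We compare the inner expectation with $\Xi=\prod_j(1+\lambda\gamma^{|a_j-b_j|})$. Expanding this product gives
$$\mathbb E\,\Xi=1+\sum_{r\ge1}\lambda^r\sum_{\mathbf d\in\mathbb Z^r}\gamma^{|d_1|+\dots+|d_r|}\sum_{\mathbf i,\mathbf j}p_r(\mathbf i,\mathbf j)\,p_r(\mathbf i+\mathbf d,\mathbf j).$$
The innermost sum is $(\mu^2n/\sigma)^r$ times the inner product of $f_r$ with a translate of itself. For fixed $\mathbf d$, the translation tends to zero. By (7)–(9) and dominated convergence, $\mathbb E\,\Xi\to\mathbb EZ_T^2$ for typical $k$. The same expansion, with $c\lambda$ and $|\gamma|$ in place of $\lambda$ and $\gamma$, shows that $\mathbb E\,\Xi$ and $\mathbb E\,\Xi^2$ are at most $c\theta$.

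*Regime B.* Here $a$ and $b$ are strictly increasing. Consider a term of the expansion of $\prod_j(1+\kappa_j)$ that contains some $j$ with $a_j\ne b_j$. For the least such $j$, the index $\min(a_j,b_j)$ occurs only once in the term, so the term has mean zero. Hence $\mathbb E_X\prod_j(1+\kappa_j)=\Xi$, and (12) holds with $\omega=0$.

*Regime A.* We first define $\omega$. Without conditioning on $K_n$, the pair $(K_{a_j}-j,\ a_{j+1}-a_j)$ is a positive recurrent Markov chain in $j$. It is aperiodic by the assumption on the support of $p_S$. Let $g_\tau$ be the stationary mean of $\gamma^{a_{j+\tau}-a_j}$. This variable is bounded in absolute value by $|\gamma|^{\lfloor\tau/s_{\max}\rfloor}$. Since $\ell\zeta$ is bounded, we can choose a subsequence, independent of $T$, along which
$$\ell\mu\zeta\sum_{\tau\ge1}g_\tau^2\to\omega.$$

For typical $k$, every fixed interval $J\subset(0,1)$ and every $\tau\ge1$, we have in probability
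$$\frac1k\sum_{j/k\in J}\gamma^{a_{j+\tau}-a_j}\to|J|g_\tau,\qquad \frac1k\sum_{j\le k-\tau}\gamma^{a_{j+\tau}-a_j}\gamma^{b_{j+\tau}-b_j}\to g_\tau^2. \tag{13}$$
Without conditioning, these are ergodic theorems for the chain and for two independent copies of it. Under conditioning, (F1) shows that the first $n-\lceil\epsilon n\rceil$ of the $S_i$ have density at most $c/\sqrt\epsilon$ relative to their original law. They determine all but $O(\epsilon n)$ of the $a_j$. Letting $\epsilon\to0$ proves (13).

Now fix $a,b$ and put $G=\sum_j(\kappa_j-\kappa_j^2/2)$, so that $\prod_j(1+\kappa_j)=e^{G+O(n\lambda^3)}$. Changing one $X_i$ changes $G$ by $O(\lambda)$. Coupling by the random maps of (F3) shows that the Doob martingale of $G$ also has increments $O(\lambda)$. Azuma's inequality then gives
$$\mathbb E_Xe^{s(G-\mathbb E_XG)}\le e^{cs^2}\qquad(s\in\mathbb R). \tag{14}$$
Since $\mathbb E_XG\le\ln\Xi+c$, we can write $\mathbb E_X\prod_j(1+\kappa_j)=\Xi\,\Upsilon$ with $\Upsilon\le c$. This proves the bound in (12).

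By (F3), the centered summands of $G$ satisfy the moment conditions of (F2) with $\Delta=O(w)$. Applying (F2) along subsequences, with uniform integrability from (14), we get, uniformly in $a,b$,
$$\ln\mathbb E_Xe^G=\mathbb E_XG+\tfrac12\operatorname{Var}_XG+o(1). \tag{15}$$
Also $\operatorname{Var}_X\sum_j\kappa_j^2=O(nw\lambda^4)\to0$, so only $\sum_j\kappa_j$ contributes to the variance.

Call $j$ *near* if $|a_j-b_j|\le2w$, and let $N_*$ count the near indices. By (8) with $r=1$, $\mathbb EN_*=O(w\sqrt n)$ for typical $k$. Suppose that $j\le j'$ and that $j$ is not near, say $a_j<b_j$. Then $\mathbb E_X\kappa_j$ is negligible, and up to a negligible error,
$$\operatorname{Cov}_X(\kappa_j,\kappa_{j'})=\zeta\,\gamma^{a_{j'}-a_j}\gamma^{b_{j'}-b_j}. \tag{16}$$
To see this, consider two cases.

- If $a_{j'}-a_j>w$, then $a_j$ lies more than $w$ below the other three indices. Both sides of (16) are negligible, because $\kappa$ is centered.
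- Otherwise, the pairs $(a_j,a_{j'})$ and $(b_j,b_{j'})$ are more than $w$ apart. Treating the two pairs of inputs as independent gives (16).

If $j$ is near, only $O(w)$ indices $j'\ge j$ give a non-negligible covariance, and each gives $O(\lambda^2)$.

In (15), the diagonal contribution $k\zeta/2$ of the variance cancels the mean of $-\sum_j\kappa_j^2/2$. Since $\sum_j\mathbb E_X\kappa_j=\ln\Xi+O(\lambda^2N_*)+o(1)$, we obtain
$$\ln\Upsilon=\zeta\sum_{j<j'}\gamma^{a_{j'}-a_j}\gamma^{b_{j'}-b_j}+O(\lambda^2wN_*)+o(1).$$
By (13) and the geometric bound in $\tau$, this tends to $\omega T$ in probability. As $\Upsilon$ is bounded and $\Xi$ is bounded in $L^2$, the limit in (12) follows.

#### Step 4: Gaussian statistics under $\mathsf Q$

In Steps 4 and 5, $k$ is typical. A *box* is a product $\mathcal R=J\times J'$ of compact intervals with $J\subset(0,1)$. We call $J$ its *time interval*. Write $(i,j)\in\mathcal R$ if $(i/n,(j-ik/n)/\sigma)\in\mathcal R$. Define
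$$W_n(\mathcal R)=\frac1{\sqrt{\alpha\lambda n\sigma}}\sum_{(i,j)\in\mathcal R}\varphi(X_i,Y_j),\qquad V_n(J)=\sum_{j/k\in J}\ \sum_{\tau=1}^{w}g_\tau\Phi(Y_j,Y_{j+\tau}).$$
The variables $V_n$ are used only in Regime A. Let $B$ be a white noise on $(0,1)$ with $\operatorname{Var}B(J)=\omega T|J|$, independent of $\xi$.

We claim that, under $\mathsf Q$, any finite family of the $W_n(\mathcal R)$ and $V_n(J)$ converges jointly in law to the corresponding $\xi(\mathcal R)$ and $B(J)$, and that their variances converge.

The terms of $V_n$ are orthogonal, so $\operatorname{Cov}(V_n(J_1),V_n(J_2))\to\omega T|J_1\cap J_2|$. The summands indexed by $j$ are $w$-dependent. They are $O(\lambda)$ because $\max\varphi^2=O(\lambda)$. Thus (F2) proves the claim for the $V_n$.

A linear combination of the $W_n$ has the form $(\alpha\lambda n\sigma)^{-1/2}\sum_i\Lambda_i(X_i)$, where
$$\Lambda_i(x)=\sum_j\chi_{ij}\,\varphi(x,Y_j)$$
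and $\chi_{ij}$ samples a fixed linear combination $\chi$ of indicators of boxes. Each $\Lambda_i$ is centered under $u$ and involves $O(\sigma)$ output symbols. Hence $\mathbb E\Lambda_i(x)^4\le c(\sigma^2\lambda^2+\sigma\lambda)$. Given the output, the variance of the combination is
$$s_n^2=\frac1{\alpha\lambda n\sigma}\sum_d\gamma^{|d|}\sum_i\sum_xu(x)\Lambda_i(x)\Lambda_{i+d}(x).$$
Its mean is $(\alpha n\sigma)^{-1}\sum_d\gamma^{|d|}\sum_{i,j}\chi_{ij}\chi_{i+d,j}$, which tends to $\|\chi\|_2^2$. For each $d$, a term of the sum over $i$ is independent of all but $O(\sigma/\mu)$ of the others. By Minkowski's inequality over $d$, and by (7),
$$\operatorname{Var}s_n^2\le c\left(\frac\sigma{n\mu}+\frac1{n\mu\lambda}\right)\to0.$$

The normalized summands have total second moment $O(1)$ and total fourth moment at most $c(1/n+1/(n\sigma\lambda))$. The latter is $O(1/n)$ in Regime A and $o(1)$ in Regime B. So (F2) and (F3) apply conditionally on the output, and the conditional law tends in probability to $\mathcal N(0,\|\chi\|_2^2)$. This limit does not depend on the output, while the $V_n$ are functions of the output. The claim follows.

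#### Step 5: Products under $\mathsf P$

A *monomial* is a finite product of variables $\xi(\mathcal R)$ and $B(J)$ whose time intervals are pairwise disjoint. The empty product is $1$. If $A$ is a linear combination of monomials, let $A_n$ be obtained from it by substituting $W_n$ and $V_n$. Put $M=\exp(B((0,1))-\omega T/2)$. We show that
$$A_n\Rightarrow A\ \text{ under }\mathsf Q,\qquad \mathbb E_{\mathsf Q}A_n^2\to\mathbb EA^2,\qquad \mathbb E_{\mathsf P}A_n\to\mathbb E[MZ_TA]. \tag{17}$$

The first statement follows from Step 4. Each factor of a monomial involves only those $X_i$ and $Y_j$ for which $i/n$ and $j/k$ lie within $o(1)$ of its time interval. The factors are polynomially bounded, and under $\mathsf Q$ they are independent up to a negligible error. So the second moment of each monomial converges to that of its limit. Its square is therefore uniformly integrable, which gives the second statement.

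For the third, it suffices to treat one monomial. By Bernstein's inequality for the $K_i$, and since $\Pr(K_n=k)\ge1/(c\sigma)$, the event $\max_j|a_j/n-j/k|>\epsilon$ has negligible probability for each fixed $\epsilon>0$. Choose $\epsilon$ smaller than a third of every gap between the time intervals. Outside that event, and given $a$, different factors depend on separated portions of $X^n$ and on independent noise. The conditional expectation of the monomial therefore factors, up to a negligible error. The factors are
$$\mathbb E_{\mathsf P}[W_n(\mathcal R)\,|\,a]=\frac\lambda{\sqrt{\alpha\lambda n\sigma}}\sum_{(i,j)\in\mathcal R}\gamma^{|i-a_j|},$$
$$\mathbb E_{\mathsf P}[V_n(J)\,|\,a]=\zeta\sum_{j/k\in J}\sum_{\tau=1}^wg_\tau\gamma^{a_{j+\tau}-a_j}.$$
Both are bounded, by (7). By (13), the second tends in probability to $\omega T|J|$.

For boxes $\mathcal R_1,\dots,\mathcal R_r$ in time order, the expected product of the factors of the first kind is
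$$\left(\frac\lambda{\alpha n\sigma}\right)^{r/2}\sum_{\mathbf d\in\mathbb Z^r}\gamma^{|d_1|+\dots+|d_r|}\sum_{(i_l,j_l)\in\mathcal R_l}p_r(\mathbf i+\mathbf d,\mathbf j).$$
The inner sum is at most $k^r$. By (9), for fixed $\mathbf d$ it equals $(n\mu)^r\big(\int_{\mathcal R_1\times\dots\times\mathcal R_r}\psi_r+o(1)\big)$. By (7), the whole expression tends to
$$T^{r/4}\int_{\mathcal R_1\times\dots\times\mathcal R_r}\psi_r=\mathbb E\Big[Z_T\prod_l\xi(\mathcal R_l)\Big].$$
Finally, $\mathbb E[M\prod_lB(J_l)]=\prod_l\omega T|J_l|$ for disjoint intervals. This proves (17).

#### Step 6: Convergence of the likelihood ratio

Let $k$ be typical. Since $\mathbb E_{\mathsf Q}[LA_n]=\mathbb E_{\mathsf P}A_n$ and $\mathbb EM^2=e^{\omega T}$, (12) and (17) give
$$\mathbb E_{\mathsf Q}(L-A_n)^2\to\mathbb E(MZ_T-A)^2.$$
Linear combinations of monomials are dense in the $L^2$ space of $(\xi,B)$. This follows from the Wiener chaos decomposition, since tuples with two equal time coordinates form a null set. The right side can thus be made arbitrarily small, and $L\Rightarrow MZ_T$.

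Next, take conditional expectations given the output. A monomial containing a factor $W_n$ has negligible conditional mean, because that factor is conditionally centered and involves its own portion of $X^n$. Hence $\mathbb E_{\mathsf Q}[A_n|Y_{[n]}]\Rightarrow\mathbb E[A|B]$. Conditional expectation contracts $L^2$, and $\mathbb E[MZ_T|B]=M$. It follows that $\bar L\Rightarrow M$.

The second moments are bounded, so $L\ln L$ and $\bar L\ln\bar L$ are uniformly integrable. Given $K_n=k$, we conclude that
$$\mathbb E_{\mathsf Q}[L\ln L]\to F(T)+\omega T/2,\qquad \mathbb E_{\mathsf Q}[\bar L\ln\bar L]\to\omega T/2.$$

#### Step 7: Removing the conditioning

The limits in Step 6 hold along every typical sequence $k$. They are therefore uniform on $|k-n\mu|\le x\sigma$ for each fixed $x$. By Chebyshev's inequality, the convergences in law hold without conditioning.

It remains to bound the contribution of the other $k$ to $D_n$. This also bounds their contribution to $\bar D_n$, by data processing. For $k=0$ we have $L=1$. For $k>2n\mu$ we have $\ln L\le ck$, and these values have negligible total probability. For the remaining $k$, Jensen's inequality and (12) give
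$$0\le\mathbb E_{\mathsf Q}[L\ln L\,|\,K_n=k]\le\ln(c\theta)\le c\sqrt\theta.$$
By the Cauchy–Schwarz inequality and $\operatorname{Var}K_n=\sigma^2$, their total contribution is at most
$$c\sum_{|k-n\mu|>x\sigma}\sqrt{\frac{\Pr(K_n=k)}\sigma}\le c\Bigg(\sum_{|k-n\mu|>x\sigma}\frac\sigma{(k-n\mu)^2}\Bigg)^{1/2}\le\frac c{\sqrt x}.$$
Letting $x\to\infty$ proves the limits of $D_n$ and $\bar D_n$. In Regime B, the output symbols are i.i.d. given their number, so $\bar L=1$. ∎
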